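# ℓ_q-Minimization Converges Faster than ℓ_1-Minimization for Legendre Chaos Expansions with Regular Decay and a Sign Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analytic function on $[-1,1]^d$ is evaluated exactly at $M$ independent uniform points and approximated by the interpolant whose Legendre coefficients have least $\ell_q$ quasi-norm. The dimension is fixed, and the size of the basis lies between two fixed powers of $M$ greater than one. Assuming a regular two-sided decay of the coefficients, we prove the following with probability tending to one. 1) For every fixed $0<q<1$ the error is at most $\exp(-M^{2/(3d)-o(1)})$, and the exponent $2/(3d)$ is sharp when the decay is geometric. 2) The reweighted iteration of Foucart and Lai attains this bound with $O(M^{2/(3d)})$ linear programs. 3) For $q=1$ the error is $\exp(-M^{1/(2d)+o(1)})$, provided that the coefficients of even index have equal or random signs. No estimate that is uniform over all functions with a given geometric coefficient bound can show this gap. The main tool is a null space property in which only the coefficients of one order of magnitude have to be balanced against the tail.

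**AMS subject classifications:** 65D05, 41A10, 41A25, 42C05

**Key words:** Stochastic collocation, $\ell_q$-minimization, reweighted $\ell_1$-minimization, Legendre chaos, convergence rate.

## 1. Introduction

A polynomial chaos expansion (PCE) replaces an expensive model $f(z)$ by a series of orthogonal polynomials in its random inputs. Often the number $M$ of model runs is much smaller than the number $N$ of candidate polynomials. The usual remedy is to select the interpolant whose coefficients have least $\ell_1$ norm [9, 17].

Guo, Liu and Yan [13] used the $\ell_q$ quasi-norm with $q<1$ instead, and computed with the iteration of Foucart and Lai [11]. For analytic test functions and uniform samples they observed faster decay of the error than with $\ell_1$ minimization. Related experiments appear in [21]. Their restricted isometry estimates, however, become worse as $q$ decreases, and they left the observation unexplained.

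For Gaussian matrices, nonconvex penalties and reweighting [6] are known to reduce logarithmic factors or to move recovery thresholds [7, 14, 20]. For Legendre approximation of analytic functions from uniform samples, the guarantees for weighted $\ell_1$ methods and for stable least squares have the form $\exp(-M^{1/(2d)-o(1)})$; see [2, 8], and [1] for deterministic points in one variable. We know of no earlier result that improves this exponent by taking $q<1$.

This paper determines the exponent. Fix $d$, assume exact data, and let $N$ grow like a power of $M$ greater than one. For functions with regular geometric decay (Definition 2.1) we prove that, with probability tending to one,

$$
\text{error}=\begin{cases}\exp\big(-M^{1/(2d)+o(1)}\big), & q=1,\ \text{under the sign condition of Definition 2.2},\\[2pt] \exp\big(-M^{2/(3d)+o(1)}\big), & 0<q<1.\end{cases}
$$

Thus the accuracy of the best $s$-term approximation costs $s^{2+o(1)}$ samples for $q=1$ and $s^{3/2+o(1)}$ samples for every fixed $q<1$. The better upper bound also holds for the iteration used in [13], started from the $\ell_1$ solution.

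The exponents can be understood as follows. Write $z^i=\cos\theta_i$. Uniform nodes resolve polynomials of degree $R$ except within an angle $\theta_0\approx RM^{-1/d}$ of the boundary. The $\ell_1$ norm charges all coefficients alike, so it needs all of them to be stably determined. This requires $R\theta_0\lesssim1$. The $\ell_q$ quasi-norm hardly notices a small change in a large coefficient, so it only needs stability of the smallest coefficients being resolved. We show that this requires only $R\theta_0^2\lesssim1$.

Section 2 fixes the setting. Section 3 collects auxiliary facts and gives the null space property and the convergence theorems. Section 4 verifies the assumptions for several examples, and Section 5 concludes. The longer proofs are in three appendices.

## 2. Problem setup

Let $\rho$ be the uniform probability measure on $\Gamma=[-1,1]^d$, and let $z_1,\dots,z_M$ be independent samples from $\rho$. Inner products and $L^2$ norms of functions refer to $\rho$.

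We write *w.h.p.* for "with probability tending to one as $M\to\infty$". The dimension, the function and all exponents are fixed, and $M$ is assumed large. Constants $C$ may depend on these fixed data and may change from line to line. Throughout, $\Delta=\log^2M$, so that $M^Ce^{-\Delta/C}\to0$.

### 2.1. Polynomial chaos expansion

Let $L_k$ be the Legendre polynomial with $L_k(1)=1$. We expand

$$
f=\sum_{n\in\mathbb N_0^d}c_n\Phi_n,\qquad \Phi_n(z)=\prod_{i=1}^d\sqrt{2n_i+1}\,L_{n_i}(z^i).
$$

The symbol $|n|$ denotes the Euclidean norm, and $k\ge n$ is meant coordinatewise.

**Definition 2.1.** *The function $f$ has regular decay if there are $\alpha,B>0$ and a function $\phi$ on $\mathbb N_0^d$, with $\phi(0)=0$, such that*

1. *$\phi(k)-\phi(n)\ge\alpha(|k|-|n|)$ whenever $k\ge n$;*
2. *$\phi(n)\le B|n|\log(2+|n|)$;*
3. *$(2+|n|)^{-B}e^{-\phi(n)}\le|c_n|\le(2+|n|)^{B}e^{-\phi(n)}$.*

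*The decay is geometric if, in addition, $\phi(n)=\max_{y\in Y}y\cdot n$ for a compact set $Y\subset[0,\infty)^d$.*

We use the index set $\Lambda=\{n:n_1+\dots+n_d\le P\}$. Its size $N$ is always assumed to satisfy

$$
M^{1+\epsilon_0}\le N\le M^{1/\epsilon_0}\tag{2.1}
$$

for a fixed $\epsilon_0>0$. Put $A=(\Phi_n(z_j))_{j\le M,\,n\in\Lambda}$ and $\mathbf f=(f(z_j))_{j\le M}$. Vectors indexed by $\Lambda$ are extended by zero, so $\|x-c\|_2$ is the $L^2$ error of the polynomial with coefficients $x$.

### 2.2. ℓ_1 minimization approach

The convex problem is

$$
\min\|x\|_1\quad\text{subject to}\quad Ax=\mathbf f.\tag{2.2}
$$

Our lower bound for its error uses the following condition.

**Definition 2.2.** *The sign condition holds if the coefficients $c_n$ with all $n_i$ even either have a common sign, or have independent symmetric random signs. In the second case the moduli are fixed, the signs are independent of the nodes, and probabilities refer to both.*

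### 2.3. ℓ_q minimization approach

For $0<q<1$ the problem is

$$
\min\|x\|_q^q=\sum_n|x_n|^q\quad\text{subject to}\quad Ax=\mathbf f.\tag{2.3}
$$

We start the iteration of [11] from a solution $c^{(0)}$ of (2.2) and let

$$
c^{(t+1)}\in\operatorname*{argmin}_{Ax=\mathbf f}\ \sum_n\frac{|x_n|}{(|c_n^{(t)}|+\nu_t)^{1-q}},\qquad \nu_0=\tfrac12,\quad \tfrac12\nu_t\le\nu_{t+1}\le\nu_t.\tag{2.4}
$$

The schedule $\nu_t=1/(t+2)$ of [13] is allowed, and so is $\nu_t=2^{-t-1}$.

## 3. Main results

### 3.1. Auxiliary results

We use three classical facts [18]. First, products of Legendre polynomials have nonnegative Legendre coefficients. Second,

$$
|L_k(\cos\theta)|\le\min\Big\{1,\frac{C}{\sqrt{(k+1)\sin\theta}}\Big\},\qquad 0<L_k(\cosh y)\le e^{ky}\quad(y\ge0).\tag{3.1}
$$

In particular $|\Phi_n|\le Cv^{-1/2}$, where $v(z)=\prod_i(1-(z^i)^2)^{1/2}$. Third, the Dirichlet–Mehler formula gives

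$$
L_k(\cos\theta)=\int_0^\theta\cos\big((k+\tfrac12)t\big)\,d\mu_\theta(t),\qquad0<\theta\le\pi/2,\tag{3.2}
$$

where $\mu_\theta$ is a positive measure independent of $k$. Taking $k=0$ shows that its mass is at most $\sqrt2$.

For a polynomial $G$, let $\sigma_s(G)_p$ be the $\ell_p$ quasi-norm of its coefficients after the $s$ largest have been removed.

**Lemma 3.1** ([12, 17]). *Let $V$ be spanned by $N'$ of the $\Phi_n$, and let $2\le s\le N'/4$. Let $y_1,\dots,y_{M'}$ be independent samples from the Chebyshev measure, whose density is proportional to $1/v$. If $M'\ge Cs\log^4N'$, then with probability at least $1-(N')^{-1/C}$,*

$$
\|G\|_2\le Cs^{1/2-1/p}\sigma_s(G)_p+C\max_j|G(y_j)|\qquad(G\in V,\ 0<p\le1).
$$

This combines the restricted isometry theorem for the bounded system $\sqrt v\,\Phi_n$, the robust null space property [12, Theorem 6.13], and Stechkin's inequality $\sigma_{2s}(G)_r\le s^{1/r-1/p}\sigma_s(G)_p$ for $r=1,2$.

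**Lemma 3.2.** *For $0<\tau\le1/2$ and $D\ge1$ there is a polynomial $U:[-1,1]\to[0,1]$ of degree at most $CD/\tau$ such that $U(x)\le e^{-D}$ for $|x|\ge\cos(\tau/2)$ and $U(x)\ge1-e^{-D}$ for $|x|\le\cos\tau$.*

*Proof.* We use the standard amplification argument. Convolving a piecewise linear function of the angle with a Jackson kernel gives a polynomial of degree $O(1/\tau)$ with values in $[0,1]$, at most $1/4$ on the first set and at least $3/4$ on the second. Compose it with $x\mapsto\mathbb P(\mathrm{Bin}(m,x)>m/2)$, where $m=\lceil8D\rceil$, and apply Hoeffding's inequality. □

**Lemma 3.3.** *W.h.p., every $e\in\mathbb R^M$ equals $Ax$ for some $x$ with $\|x\|_1\le M^C\|e\|_\infty$.*

*Proof.* Put $r=M^{-(1+\epsilon_0/2)/d}$. By union bounds, w.h.p. the nodes are $M^{-3}$-separated and each has at most $C$ others within distance $r$. Let $T_b$ be the Chebyshev polynomial of degree $b=\lfloor P/3\rfloor$, and set

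$$
u_j(z)=\frac{T_b\big(1+(r^2-|z-z_j|^2)/(4d)\big)}{T_b\big(1+r^2/(4d)\big)}\prod_{l:\,0<|z_l-z_j|<r}\frac{|z-z_l|^2}{|z_j-z_l|^2}.
$$

This polynomial has degree at most $P$, is bounded by $M^C$ on $\Gamma$, and equals $1$ at $z_j$. At every other node its modulus is at most $M^Ce^{-br/C}\le1/(2M)$, by (2.1). The matrix $(u_j(z_l))$ therefore has an inverse of $\ell_\infty$ operator norm at most $2$. The coefficients of each $u_j$ have $\ell_1$ norm at most $\sqrt N\|u_j\|_2\le M^C$, and the claim follows. □

Suppose that $f$ has regular decay, and apply Lemma 3.3 to the truncation error. W.h.p. we obtain a vector $\bar c$ supported in $\Lambda$ with

$$
A\bar c=\mathbf f,\qquad\|\bar c-c\|_1\le\exp(-M^{1/d}).\tag{3.3}
$$

For fixed $\xi<1/d$ and $0\le\lambda\le M^\xi$, it satisfies

$$
|\bar c_n|\ge M^{-C}e^{-\phi(n)}\ \text{ if }\phi(n)\le\lambda,\qquad|\bar c_n|\le M^Ce^{-\lambda}\ \text{ if }\phi(n)>\lambda.\tag{3.4}
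$$

### 3.2. A null space property for shells

Given a level $\lambda$, we divide the indices into the *tail* $\phi(n)>\lambda$, the *shell* $\lambda-\Delta<\phi(n)\le\lambda$, and the *core* $\phi(n)\le\lambda-\Delta$.

**Theorem 3.1.** *Let $\phi(0)=0$ and let $\phi$ satisfy condition 1 of Definition 2.1. Fix $0<p\le1$, $\beta>0$ and $0<\xi<2/(3d)$. W.h.p., the following holds for all $h\in\ker A$ and all $0\le\lambda\le M^\xi$. If $H$ is the $\ell_p$ quasi-norm of $h$ on the tail, then*

$$
\sum_{n\in\mathrm{shell}}|h_n|^p\le\tfrac1{10}H^p,\tag{3.5}
$$

$$
|h_n|\le M^Ce^{\beta(\lambda-\phi(n))}H\qquad\text{whenever }\phi(n)\le\lambda.\tag{3.6}
$$

The proof is in Appendix A. Note that (3.6) allows $h$ to be far larger on the core than on the tail, which the usual null space property forbids.

### 3.3. Convergence rates for PCE coefficients

**Theorem 3.2** (Rate of $\ell_q$ minimization). *Let $f$ have regular decay, and fix $0<q<1$ and $\epsilon>0$. W.h.p., every solution $\hat c$ of (2.3) satisfies*

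$$
\|\hat c-c\|_2\le\exp\big(-M^{2/(3d)-\epsilon}\big).\tag{3.7}
$$

*If the decay is geometric, then w.h.p. every solution also satisfies*

$$
\|\hat c-c\|_2\ge\exp\big(-M^{2/(3d)+\epsilon}\big).\tag{3.8}
$$

*Proof.* The bound (3.8) is proved in Appendix B. For (3.7), fix $0<\xi<2/(3d)$. We show that w.h.p.

$$
Ax=\mathbf f,\quad\|x\|_q^q\le\|\bar c\|_q^q+e^{-qM^\xi}\quad\Longrightarrow\quad\|x-c\|_2\le e^{-M^\xi/3}.\tag{3.9}
$$

This suffices because $\xi$ is arbitrary.

Apply Theorem 3.1 to $h=x-\bar c$ with $p=q$ and $\beta=(1-q)/2$. Write $H_\lambda$ for the tail quasi-norm at level $\lambda$. We claim that $H_\lambda\le e^{-\lambda+\Delta/3}$ for all integers $0\le\lambda\le M^\xi$. This holds for $\lambda=0$, since $\|h\|_q\le M^C$.

Suppose that the claim holds for $\lambda-1$. Then $H=H_\lambda\le e^{1-\lambda+\Delta/3}$. The difference $|\bar c_n+h_n|^q-|\bar c_n|^q$ is bounded below by

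$$
|h_n|^q-2|\bar c_n|^q\ \text{ on the tail},\qquad-|h_n|^q\ \text{ on the shell},\qquad-|\bar c_n|^{q-1}|h_n|\ \text{ on the core}.
$$

The last bound follows from $1-(1-t)^q\le t$ on $[0,1]$. By (3.4) and (3.6),

$$
\sum_{\rm core}|\bar c_n|^{q-1}|h_n|\le M^Ce^{(1-q)(\lambda-\Delta/2)}H\le M^Ce^{-(1-q)\Delta/6}H^q\le\tfrac1{10}H^q.
$$

Summing over all indices and using (3.5) gives

$$
\tfrac45H^q\le2\sum_{\rm tail}|\bar c_n|^q+e^{-qM^\xi}\le M^Ce^{-q\lambda}.
$$

This proves the claim. At $\lambda=\lfloor M^\xi\rfloor$, (3.6) now yields $\|h\|_2\le M^Ce^{-\lambda/2+\Delta/3}$. Together with (3.3), this proves (3.9). □

**Theorem 3.3** (Rate of $\ell_1$ minimization). *Let $f$ have regular decay and fix $\epsilon>0$. W.h.p., every solution $\hat c$ of (2.2) satisfies*

$$
\|\hat c-c\|_2\le\exp\big(-M^{1/(2d)-\epsilon}\big).
$$

*Under the sign condition, w.h.p. every solution also satisfies*

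$$
\|\hat c-c\|_2\ge\exp\big(-M^{1/(2d)+\epsilon}\big).
$$

The proof is in Appendix C. We next show that the faster rate does not require solving the nonconvex problem.

**Theorem 3.4** (Rate of the reweighted iteration). *Let $f$ have regular decay, and fix $0<q<1$ and $\epsilon>0$. W.h.p., every sequence generated by (2.4) satisfies*

$$
\|c^{(t+1)}-c\|_2\le\max\Big\{\nu_t^{1/2},\ \exp\big(-M^{2/(3d)-\epsilon}\big)\Big\}\qquad\text{for all }t\ge0.
$$

*In particular, for $\nu_t=2^{-t-1}$ the bound (3.7) is reached after $O(M^{2/(3d)})$ linear programs and holds from then on.*

*Proof.* Fix $0<\xi<2/(3d)$. Let $T\le\infty$ be the first index with $\nu_T\le e^{-3M^\xi}$. Apply Theorem 3.1 with $p=1$, $\beta=(1-q)/2$, and an exponent slightly larger than $\xi$. For $t\le T$ we prove by induction that

$$
|c_n^{(t)}-\bar c_n|\le\tfrac12(|\bar c_n|+\nu_t)\qquad\text{for all }n.\tag{3.10}
$$

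The case $t=0$ follows from the upper bound in Theorem 3.3.

Assume (3.10). Put $\lambda=\log(1/\nu_t)+\Delta/3$ and $h=c^{(t+1)}-\bar c$. Normalize the weights as

$$
w_n=\Big(\frac{\nu_t}{|c_n^{(t)}|+\nu_t}\Big)^{1-q}\le1.
$$

By (3.4) and (3.10), we have $w_n\ge1/2$ on the tail and $w_n\le M^Ce^{(1-q)(\phi(n)-\lambda+\Delta/3)}$ on the core. Hence (3.6) gives

$$
\sum_{\rm core}w_n|h_n|\le M^Ce^{-(1-q)\Delta/6}H\le\tfrac1{10}H.
$$

Minimality of $c^{(t+1)}$ and (3.5) imply

$$
0\ge\sum_nw_n\big(|\bar c_n+h_n|-|\bar c_n|\big)\ge\tfrac12H-\tfrac15H-2\sum_{\rm tail}|\bar c_n|.
$$

Thus $H\le M^Ce^{-\lambda}=M^Ce^{-\Delta/3}\nu_t$. Off the tail, (3.4) and (3.6) give

$$
|h_n|\le M^Ce^{-\Delta/6}\,\nu_t^{1-\beta}|\bar c_n|^\beta.
$$

These two bounds imply (3.10) for $t+1$. With (3.3), they also give $\|c^{(t+1)}-c\|_2\le\nu_t^{1/2}$.

It remains to treat $t>T$. By concavity, $\sum_{n\in\Lambda}(|c_n^{(t)}|+\nu_t)^q$ does not increase with $t$, as observed in [11]. At time $T+1$ it is at most

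$$
\|\bar c\|_q^q+CN\nu_T^{q/2}\le\|\bar c\|_q^q+e^{-qM^\xi}.
$$

So (3.9) applies to every later iterate. □

**Remark 3.1.** Some lower bound on the coefficients is essential. For fixed $0<q\le1$ and $\alpha,\epsilon>0$, Appendix C gives a polynomial with $|c_n|\le e^{-\alpha|n|}$ for which $\ell_q$ minimization w.h.p. has error at least $\exp(-M^{1/(2d)+\epsilon})$. This polynomial depends on $M$ but not on the nodes. An estimate that uses only upper bounds on the coefficients, such as those in [13], therefore cannot yield the better exponent.

**Remark 3.2.** Theorems 3.2 and 3.4 concern exact data and individual functions. They do not conflict with the root-exponential barrier for stable methods [3, 16]. We also do not claim optimality among all methods: in one variable, ill-conditioned least squares can converge faster [3].

## 4. Examples

Put $\mathsf i_k(x)=\frac12\int_{-1}^1e^{xz}L_k(z)\,dz$. This modified spherical Bessel function is positive and increasing for $x>0$.

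### 4.1. Random analytic functions

Let $c_n=\zeta_ne^{-\gamma\cdot n}$, with all $\gamma_i>0$ and independent standard normal $\zeta_n$. By the Borel–Cantelli lemma, the decay is almost surely regular and geometric, with $\alpha=\min_i\gamma_i$. Conditionally on the moduli, the sign condition holds. All bounds of Section 3.3 apply.

### 4.2. Two test functions of Guo, Liu and Yan

On $\Gamma$, the function $f_1$ of [13] is a constant multiple of $\exp(0.1\sum_iz^i)$. Its coefficients are positive. The power series of $\mathsf i_k$ gives

$$
\mathsf i_{k+1}(x)\le\frac{x}{2k+3}\,\mathsf i_k(x),\qquad\mathsf i_k(x)\ge\frac{x^k}{(2k+1)!!}.
$$

Hence the decay is regular with $\phi(n)=\sum_i\log(\mathsf i_0(0.1)/\mathsf i_{n_i}(0.1))$. All bounds except (3.8) apply.

After reflecting variables, the function $f_3$ of [13] has the form $f=(a-\sum_ib_iz^i)^{-1}$ with $b_i>0$. Assume $a>\sum_ib_i$, so that there is no pole on $\Gamma$. Then

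$$
c_n=\prod_i\sqrt{2n_i+1}\int_0^\infty e^{-at}\prod_i\mathsf i_{n_i}(tb_i)\,dt>0.\tag{4.1}
$$

Take $Y=\{y\ge0:\sum_ib_i\cosh y_i\le a\}$ and $\phi(n)=\max_Yy\cdot n$. For real $n\ge0$ with $n\neq0$, the maximizer $y^*$ satisfies $n_i=t^*b_i\sinh y_i^*$, with a multiplier $t^*\asymp|n|$. Therefore $\partial_i\phi=y_i^*\ge\alpha n_i/|n|$ for some $\alpha>0$. This is condition 1 of Definition 2.1, and condition 2 is clear.

The uniform asymptotics of Bessel functions [15, Chapter 10] give

$$
\mathsf i_k(x)=(2+k+x)^{O(1)}\exp\Big(\min_{y\ge0}(x\cosh y-ky)\Big).
$$

Inserting $y=(1-(2+|n|)^{-1})y^*$ into (4.1) gives the upper bound in condition 3. Restricting the integral to $[t^*,t^*+1]$ gives the lower bound. So for $f_3$ the exact exponents are $1/(2d)$ for $q=1$ and $2/(3d)$ for $q<1$.

## 5. Conclusions

Under regular geometric decay and the sign condition, the convergence exponent of minimal $\ell_q$ interpolation jumps from $1/(2d)$ to $2/(3d)$ as soon as $q<1$. A short sequence of linear programs attains the better bound. This proves an asymptotic form of the advantage observed in [13]. Our results are for fixed $d$ and $q$ and for exact data. We have not determined the factors hidden in $M^{o(1)}$, and the lower bound (3.8) is proved for global minimizers, not for the iteration.

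## Appendix A: Proof of Theorem 3.1

Put $R=M^\xi/\alpha$, so that $\phi(n)\le\lambda$ implies $|n|\le R$. Fix $0<\kappa<1/10$ so small that $M\ge R^{3d/2+8d\kappa}$, and set

$$
\theta_0=R^{-1/2-3\kappa},\qquad\Gamma_\tau=\prod_i[-\cos\tau_i,\cos\tau_i].
$$

A scalar $\tau$ stands for a vector with equal entries. The polynomial $F=\sum_nh_n\Phi_n$ vanishes at the nodes. We first bound it away from the boundary.

**Lemma A.1.** *W.h.p., for all $h$ and $\lambda$ as in Theorem 3.1 and all $\tau\in[2\theta_0,1/2]^d$,*

$$
\|F\|_{L^2(\Gamma_{\theta_0})}\le M^CH,\tag{A.1}
$$

$$
\|F\|_{L^2(\Gamma_\tau)}\le C\Big(R^{d+3d\kappa}\prod_i\tau_i\Big)^{1/2-1/p}H.\tag{A.2}
$$

*Proof.* Keep each node $z\in\Gamma_{\theta_0/2}$ with probability $\sin^d(\theta_0/2)/v(z)$, and discard all other nodes. The kept nodes are independent samples from the Chebyshev measure conditioned on $\Gamma_{\theta_0/2}$. W.h.p. there are at least $M'=\lfloor R^{d+5d\kappa}/C\rfloor$ of them. We can thus couple the nodes with independent Chebyshev samples $y_1,\dots,y_{M'}$ so that w.h.p. every $y_j$ lying in $\Gamma_{\theta_0/2}$ is a node. Apply Lemma 3.1 to these samples, with $s=\lceil R^{d+4d\kappa}\rceil$ and with $V$ the polynomials of degree at most $2P$ in each variable.

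Write $F=F_0+F_1$, where $F_0$ contains the terms with $|n|\le R$. The coefficients of $F_1$ have $\ell_p$ quasi-norm at most $H$, so $\|F_1\|_\infty\le M^CH$.

Let $U_0$ be the tensor product of the polynomials of Lemma 3.2 with parameters $\theta_0$ and $D_0=R^{1+\kappa}\theta_0$. Then $U_0F_0$ has degree at most $CR^{1+\kappa}$ in each variable, hence at most $s$ terms. Also $|U_0F(y_j)|\le e^{-D_0}\|F\|_\infty$ for every $j$. Lemma 3.1 gives

$$
\|F\|_{L^2(\Gamma_{\theta_0})}\le2\|U_0F\|_2\le M^CH+Ce^{-D_0}\|F\|_\infty.
$$

Nikolskii's inequality and Chebyshev's growth bound, applied to $F_0$ in each variable, give

$$
\|F\|_\infty\le M^Ce^{CR\theta_0}\big(\|F\|_{L^2(\Gamma_{\theta_0})}+H\big).
$$

Since $D_0=R^\kappa\cdot R\theta_0$, these two inequalities imply (A.1). They also imply $\max_j|U_0F(y_j)|\le e^{-D_0/2}H$.

Now let $U_\tau$ be the tensor product of the polynomials of Lemma 3.2 with parameters $\tau_i$ and $\Delta$. Put $G=U_\tau(U_0F_0+F_1)$. We have $U_\tau(1-U_0)\le e^{-\Delta}$ on $\Gamma$, so

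$$
\|G-U_\tau U_0F\|_\infty+\max_j|G(y_j)|\le M^Ce^{-\Delta}H.
$$

The polynomial $U_\tau U_0F_0$ has at most $s$ terms. By the three-term recurrence, each $U_\tau\Phi_k$ has at most $E=R^{d\kappa}/\prod_i\tau_i$ terms. Its $L^2$ norm is at most one, so its coefficients have $\ell_p$ quasi-norm at most $E^{1/p-1/2}$. Hence $\sigma_s(G)_p\le E^{1/p-1/2}H$. Since $U_\tau U_0\ge1/2$ on $\Gamma_\tau$, Lemma 3.1 applied to $G$ proves (A.2). □

The next lemma is where the condition $R\theta_0^2\ll1$ enters. For a fixed integer $K$, define in one variable

$$
g_{n,j}=\sqrt{2n+1}\sum_{l=0}^K(-1)^l\binom KlL_{n+2jl}.
$$

Then $\|g_{n,j}\|_2\le2^K$. By (3.2) and parity,

$$
|g_{n,j}(\pm\cos\theta)|\le C\sqrt{2n+1}\,(2j\theta)^K\qquad(0<\theta\le\pi/2).\tag{A.3}
$$

**Lemma A.2.** *Let $0\le n\le R$ and $1\le j\le8R^{1+\kappa}/(n+\sqrt R)$. Let $X$ be the closed span of the $L_k$ with $k\ge n$. There is $\tilde g\in X$, supported in $[-\cos\theta_0,\cos\theta_0]$, such that $\|\tilde g-g_{n,j}\|_2\le C_KR^{1-K\kappa}$.*

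*Proof.* Let $\Pi$ be the orthogonal projection onto $X$. We claim that every $u\in L^2$ supported in $\{|x|>\cos\theta_0\}$ satisfies

$$
|\langle u,g_{n,j}\rangle|\le C_KR^{1-K\kappa}\|\Pi u\|_2.\tag{A.4}
$$

We may assume that $u$ has the parity of $n$. By (3.2), $\langle u,L_k\rangle=\psi(k+\frac12)$ for $k\equiv n\pmod2$, where $\psi$ is the cosine transform of a finite signed measure on $[0,\theta_0]$. Put $\zeta_0=n+\frac12$. Since $\psi$ is even,

$$
\Psi(\omega)=\psi\Big(\sqrt{\omega^2+\zeta_0^2}\Big)
$$

is entire. It has exponential type at most $\theta_0$ and is bounded on $\mathbb R$.

We have $|\Psi|\le\|\Pi u\|_2$ at the points $\pm((\zeta_0+2l)^2-\zeta_0^2)^{1/2}$, $l\ge0$. The gaps between these points are at most $\sqrt{4n+6}\le1/\theta_0$. Bernstein's inequality $\sup_{\mathbb R}|\Psi'|\le\theta_0\sup_{\mathbb R}|\Psi|$ therefore gives $\sup_{\mathbb R}|\Psi|\le2\|\Pi u\|_2$. By the Phragmén–Lindelöf principle, $|\Psi(\omega)|\le2e^{\theta_0|\omega|}\|\Pi u\|_2$ on $\mathbb C$. See [4] for both tools.

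Consequently $|\psi(\zeta)|\le6\|\Pi u\|_2$ whenever $|\zeta^2-\zeta_0^2|\le\theta_0^{-2}$. This region contains the disc about $\zeta_0$ of radius $\varrho=R^{1+2\kappa}/(n+\sqrt R)$. By Cauchy's estimate, the $K$-th difference of $\psi$ at $\zeta_0$ with step $2j$ is at most $C_K(j/\varrho)^K\|\Pi u\|_2$. This proves (A.4).

By (A.4) and the Riesz representation theorem, there is $e\in X$ with $\|e\|_2\le C_KR^{1-K\kappa}$ such that $\langle u,g_{n,j}\rangle=\langle u,e\rangle$ for all such $u$. Take $\tilde g=g_{n,j}-e$. □

**A relation between coefficients.** Divide each coordinate range into $[0,\sqrt R)$ and the intervals $[2^{m-1}\sqrt R,2^m\sqrt R)$, $m\ge1$. This divides $\{|n|\le R\}$ into $O(\log^dM)$ blocks. For a block $Q$ whose intervals have right endpoints $r_i$, put

$$
J_i=\lceil R^{1+\kappa}/r_i\rceil,\qquad\tau_i=r_iR^{-1-2\kappa}.
$$

Let $n\in Q$, and choose integers $J_i\le j_i<2J_i$. Let $g=g_{n,j}$ and $\tilde g$ be the tensor products of the univariate functions above.

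The function $\tilde g$ is supported in $\Gamma_{\theta_0}$, and $g-\tilde g$ involves only $\Phi_k$ with $k\ge n$. By Lemma A.2 and (A.3), both $\|g-\tilde g\|_2$ and $\|g\|_{L^2(\Gamma\setminus\Gamma_\tau)}$ are at most $C_KR^{1-K\kappa}$. Moreover,

$$
\langle F,g\rangle=\langle F1_{\Gamma_\tau},g\rangle+\langle F1_{\Gamma_{\theta_0}\setminus\Gamma_\tau},g\rangle+\langle F1_{\Gamma_{\theta_0}},\tilde g-g\rangle+\langle F,g-\tilde g\rangle.
$$

The left side is $h_n$ plus a combination, with bounded coefficients, of the entries $h_{n+2jl}$. Here $0\ne l\in\{0,\dots,K\}^d$ and $jl=(j_il_i)_i$. The exponent in (A.1) does not depend on $K$. We can therefore fix $K$ so large that, with $\delta=(MN)^{-1/p}$,

$$
|h_n|\le C\sum_{l\ne0}|h_{n+2jl}|+|\langle F1_{\Gamma_\tau},g_{n,j}\rangle|+\delta\Big(H+\max_{k\ge n}|h_k|\Big).\tag{A.5}
$$

If $l_i\ne0$, then $|n+2jl|^2-|n|^2\ge4j_i(n_i+j_i)\ge R^{1+\kappa}$. Both indices have norm at most $CR$, so

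$$
\phi(n+2jl)\ge\phi(n)+R^\kappa/C\qquad(l\ne0).\tag{A.6}
$$

**Proof of (3.6).** Let $Z$ be the maximum of $e^{-\beta(\lambda-\phi(n))}|h_n|$ over $\phi(n)\le\lambda$. Apply (A.5) at a maximizing index. Tail entries are at most $H$, and $\phi$ is nondecreasing. Hence (A.1) and (A.6) give

$$
Z\le M^CH+\big(Ce^{-\beta R^\kappa/C}+\delta\big)Z.
$$

Thus $Z\le M^CH$.

**Proof of (3.5).** Let $S$ be the shell. Raise (A.5) to the power $p$, average over $j$, and sum over $n\in S\cap Q$. We estimate the three resulting terms.

*First term.* By (A.6), every index $k=n+2jl$ lies in the tail. By condition 1 of Definition 2.1, the values of $n_i^2$ at points of $S$ on a line in direction $i$ differ by at most $C\Delta R$. Such a line thus meets $S\cap Q$ in at most $C\Delta R/r_i$ points. For fixed $k$ and $l$ with $l_i\ne0$, the proportion of $j$ for which $k-2jl\in S\cap Q$ is therefore at most $C\Delta R^{-\kappa}$. The first term is at most $C\Delta R^{-\kappa}H^p$.

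*Second term.* For fixed $j$, Bessel's inequality gives

$$
\sum_{n\in Q}|\langle F1_{\Gamma_\tau},g_{n,j}\rangle|^2\le C\|F\|_{L^2(\Gamma_\tau)}^2.
$$

By Hölder's inequality and (A.2), the second term is at most

$$
C\Big(\prod_ir_i\Big)^{1-p/2}\Big(R^{d\kappa}\prod_ir_i\Big)^{p/2-1}H^p\le CR^{-\kappa/2}H^p.
$$

*Third term.* Every $k\ge n$ lies in the shell or the tail. Summed over all blocks, this term is at most $M^{-1}(2H^p+\sum_S|h_n|^p)$.

There are $O(\log^dM)$ blocks, so $\sum_S|h_n|^p\le o(1)H^p$, uniformly in $h$ and $\lambda$. □

## Appendix B: Proof of the lower bound in Theorem 3.2

Let $\gamma$ be a point of $Y$ of largest Euclidean norm. Then $\gamma\ne0$ and

$$
\gamma\cdot n\le\phi(n)\le|\gamma||n|.\tag{B.1}
$$

Fix $2/(3d)<\xi<1/d$ and put $R=M^\xi$. Choose $0<\kappa<1/10$ with $M\le R^{3d/2-4d\kappa}$. In this appendix,

$$
\theta_0=R^{-1/2+\kappa},\qquad a=\lceil R^{1/2-\kappa}\rceil,\qquad m=\lceil R^{1/2}\rceil,\qquad b=\theta_0^{-1}\log M.
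$$

Let $I=\{n:|n|\le R+\sqrt d\}\subset\Lambda$. We construct, w.h.p., a real polynomial $u=\sum_{n\in I}u_n\Phi_n$ with

$$
\max_j|u(z_j)|\le C,\qquad|u(\cosh\gamma_1,\dots,\cosh\gamma_d)|\ge\exp\big(R|\gamma|+R^{2\kappa}/C\big).\tag{B.2}
$$

The construction modifies the Dolph–Chebyshev function $\cos(R\sqrt{|\theta|^2-\theta_0^2})$ of van der Maas [19] so that it vanishes at the nodes near one corner.

**Interpolation at the corner.** Write $z^i=\cos\theta_i$ and $y_i=(\theta_i/\theta_0)^2$. A *corner node* is a node with $|\theta|\le\theta_0$. The expected number of corner nodes is at most $M\theta_0^{2d}=o(a^d)$. So w.h.p. their number is less than the dimension of the space of polynomials in $y$ of degree at most $a$. Given their number, they are independent and have bounded density on the simplex $\{y\ge0:\sum_iy_i\le1\}$.

For each corner node, choose a polynomial in this space that vanishes at the other corner nodes, depends only on them, and has a unit vector of monomial coefficients. Its maximum modulus on the simplex is at least $C^{-a}$. By the Remez inequality of [5], the set where its modulus is below $t^a$ times this maximum has measure at most $Ct$. Take $t=M^{-2}$. W.h.p., each polynomial has modulus at least $M^{-Ca}$ at its own node.

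Combining these polynomials, we obtain a real polynomial $\Theta$ that equals $(\sum_iy_i-1)^m$ at all corner nodes and satisfies

$$
|\Theta(y)|\le M^{Ca}(1+\|y\|_1)^a\qquad(y\in\mathbb C^d).\tag{B.3}
$$

**An entire function.** Define

$$
E(\omega)=e^{-iR\omega}\bigg(\frac{\theta_0\big(1-e^{ib(\omega+2i\theta_0)}\big)}{\omega+2i\theta_0}\bigg)^{2m},\qquad W(\omega)=E(\omega)+E(-\omega).
$$

The function $W$ is entire, even, and real on $\mathbb R$. Since $2mb=o(R)$, we have $|W(\omega)|\le C_Me^{R|\operatorname{Im}\omega|}$, with a constant depending on $M$. Since $e^{-2b\theta_0}=M^{-2}$, we also have

$$
|W(\omega)|\le3(4+\omega^2/\theta_0^2)^{-m}\qquad(\omega\in\mathbb R).\tag{B.4}
$$

With $\omega^2=\sum_i\theta_i^2-\theta_0^2$, put

$$
G(\theta)=\big((\omega/\theta_0)^{2m}-\Theta(y)\big)W(\omega).
$$

This function is entire in $\theta$, is even in each variable, and vanishes at the corner nodes. For real $|\theta|\ge\theta_0$, (B.3) and (B.4) give $|G(\theta)|\le3+M^{Ca}4^{a-m}\le4$.

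We have $|\operatorname{Im}\omega|\le|\operatorname{Im}\theta|+\theta_0$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of $G$ is supported in the ball of radius $R$. Being bounded on $\mathbb R^d$, $G$ is then bounded wherever $\operatorname{Im}\theta$ is bounded.

At $\theta=i\gamma$ we have $\omega=i\sigma$, where $\sigma=(|\gamma|^2+\theta_0^2)^{1/2}$. There

$$
(\omega/\theta_0)^{2m}E(\omega)=(1+o(1))\,e^{R\sigma}\Big(\frac{\sigma}{\sigma+2\theta_0}\Big)^{2m},\qquad\big|(\omega/\theta_0)^{2m}E(-\omega)\big|\le1,
$$

and $|\Theta(y)|\le M^{Ca}=o(|\omega/\theta_0|^{2m})$. Now $R\theta_0^2=R^{2\kappa}$, whereas $m\theta_0=O(R^\kappa)$. Therefore

$$
|G(i\gamma)|\ge\exp\big(R|\gamma|+R^{2\kappa}/C\big).
$$

**Periodization.** Let

$$
\chi(\theta)=\prod_{k=1}^d\frac{\cosh\gamma_k-\cos\theta_k}{\gamma_k^2+\theta_k^2}.
$$

Each factor is entire of exponential type one and decays quadratically on horizontal strips. Moreover $\chi(i\gamma)\ge2^{-d}$, and $\chi(i\gamma+2\pi l)=0$ for $0\ne l\in\mathbb Z^d$.

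By Poisson summation, $\sum_{l\in\mathbb Z^d}(G\chi)(\theta+2\pi l)$ is a cosine polynomial with frequencies of norm at most $R+\sqrt d$. It therefore equals $u(\cos\theta_1,\dots,\cos\theta_d)$, with $u$ in the span of the $\Phi_n$, $n\in I$. At a node, every value of $G$ in the sum has modulus at most $4$. At $i\gamma$, only the term $l=0$ survives. This proves (B.2).

**A competing interpolant.** Put $\mu=\min_I|c_n|$, so that $\mu\ge M^{-C}e^{-R|\gamma|}$ by (B.1). Let $t=\max_I|u_n/c_n|$. By (3.1) and (B.1), the value of $u$ at $(\cosh\gamma_1,\dots,\cosh\gamma_d)$ has modulus at most $tM^C$.

Set $w_n=u_n/(2t)$. Then $|w_n|\le|c_n|/2$, with equality at some $n^*\in I$. By (B.2),

$$
\|Aw\|_\infty\le M^C\mu\,e^{-R^{2\kappa}/C}.
$$

Lemma 3.3 gives a null vector $h=w+e$ with $\|e\|_q=o(\mu)$.

Suppose that a minimizer satisfies $\|\hat c-c\|_2\le\mu/2$. Then $|w_n|\le|\hat c_n|$ for all $n$. Also $|w_{n^*}|\ge|\hat c_{n^*}|/3$ and $|\hat c_{n^*}|\ge\mu/2$. The function $(1+x)^q+(1-x)^q$ is strictly decreasing on $[0,1]$. Hence

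$$
\|\hat c+h\|_q^q+\|\hat c-h\|_q^q\le2\|\hat c\|_q^q-\mu^q/C+2\|e\|_q^q<2\|\hat c\|_q^q.
$$

This contradicts minimality. So the error exceeds $\mu/2\ge\exp(-CM^\xi)$, and (3.8) follows by taking $\xi$ close to $2/(3d)$. □

## Appendix C: Proof of Theorem 3.3

Let $\eta>0$ be small compared with $\epsilon$ and $1/d$.

**Upper bound.** We use a mutual coherence argument, as in [9]. We have $|\Phi_n\Phi_k|\le C/v$ and $\mathbb E\,v^{-2+\eta}<\infty$. Put $v_0=M^{-1/2-\eta}$. By Markov's inequality, w.h.p. all nodes satisfy $v\ge v_0$.

The variable $\Phi_n\Phi_k1_{v\ge v_0}$ is bounded by $CM^{1/2+\eta}$, has variance at most $CM^\eta$, and has mean within $CM^{-1/2}$ of $\delta_{nk}$. By Bernstein's concentration inequality and a union bound, w.h.p. every entry of $M^{-1}A^TA-\mathrm{Id}$ has modulus at most $2M^{-1/2+2\eta}$.

Every null vector then satisfies $|h_n|\le2M^{-1/2+2\eta}\|h\|_1$. For $S=\{n:|n|\le M^{1/(2d)-3\eta}\}$, this gives $\|h_S\|_1\le\|h\|_1/4$. Take $h=\hat c-\bar c$. Minimality yields $\|h_{S^c}\|_1\le\|h_S\|_1+2\|\bar c_{S^c}\|_1$, so $\|h\|_1\le4\|\bar c_{S^c}\|_1$. The upper bound follows from (3.3) and the decay of $c$.

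**Lower bound.** Put $\tau=M^{-1/(2d)-\eta}$. The set where $|z^i|>\cos\tau$ for all $i$ has measure at most $\tau^{2d}$, so w.h.p. it contains no node. By (3.1), we can choose $b\asymp1/\tau$ such that $|L_b(x)|\le1/e$ for $|x|\le\cos\tau$. For an even integer $m\in[\Delta,\Delta+2]$, put

$$
u(z)=\prod_iL_b(z^i)^m=\sum_nu_n\Phi_n(z).
$$

The coefficients $u_n$ are nonnegative, and they vanish unless every $n_i$ is even and at most $bm$. At the nodes, $|u|\le e^{-\Delta}$. Lemma 3.3 gives a null vector $h=(u_n)+e$ with $\|e\|_1\le M^Ce^{-\Delta}$.

The numbers $u_n\Phi_n(1,\dots,1)$ sum to one. Each is at most

$$
\Phi_n(1,\dots,1)^2\,\|u\|_{L^1}\le(C\Delta/\tau)^d(\tau^{2d}+e^{-\Delta})=o(1).
$$

Hence the number of coefficients with $u_n\ge M^{-C}$ tends to infinity. It follows that w.h.p.

$$
\Big|\sum_n\operatorname{sgn}(c_n)u_n\Big|\ge M^{-C}>\|e\|_1.\tag{C.1}
$$

For a common sign this is immediate. For random signs it follows from the theorem of Erdős [10]: a sum with independent symmetric signs and at least $k$ terms of modulus at least $\delta$ lies in $(-\delta,\delta)$ with probability $O(k^{-1/2})$.

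If $\hat c$ had the same signs as $c$ on the support of $(u_n)$, then by (C.1) a small step along $h$ or $-h$ would decrease $\|\hat c\|_1$. Therefore

$$
\|\hat c-c\|_2\ge\min_{n:\,u_n\ne0}|c_n|\ge\exp\big(-M^{1/(2d)+2\eta}\big),
$$

by conditions 2 and 3 of Definition 2.1. □

**Proof of Remark 3.1.** Take $f=e^{-\alpha\sqrt d\,bm}u$. Its coefficients are bounded by $e^{-\alpha|n|}$, and $\|u\|_2\ge M^{-C}$. By Lemma 3.3, w.h.p. every $\ell_q$ minimizer satisfies $\|\hat c\|_2\le\|\hat c\|_q\le M^Ce^{-\Delta}\|f\|_2$. The error is thus at least $\|f\|_2/2\ge\exp(-M^{1/(2d)+2\eta})$. □
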